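# When Short Panels Suffice: Near-Parametric Unit-Level Inference for Hierarchical Logit Models with Nonparametric Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article asks how many cross-sectional units are needed for unit-level prediction in a hierarchical multinomial logit model with $D$ random coefficients, a fixed number $T$ of choices per unit, and a heterogeneity distribution of unknown form. Covariates are i.i.d. and independent of the coefficients. We treat two designs. The first has widely varying prices, exponentially tailed heterogeneity, and possibly random intercepts. The second has bounded covariates that vary around zero and bounded heterogeneity. In both, if $T\ge D+2$, the distribution of $T$ choices determines that of any fixed longer sequence with almost no loss of precision. Consequently the two-stage distributed algorithm of Bumbaca, Misra, and Rossi (2017), with a Dirichlet process prior and shards of $n$ units, recovers a unit's predictive choice probabilities and posterior moments with error $n^{-1/2+o(1)}$, for any number of shards. For binary choice with widely varying prices, $T\ge D$ suffices, and for some attribute sets no smaller $T$ permits consistency. For every $T$, the near-parametric rate is impossible in the probit model. It is also impossible in a logit model with a random intercept, a random price coefficient, and bounded prices.

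Keywords: hierarchical logit model, posterior predictive distribution, nonparametric empirical Bayes, distributed inference, target marketing

## 1 Introduction

A firm that customizes its offers must predict how each customer will respond to offers that she has not yet seen. Her own record is short, so the prediction depends heavily on what is learned from other customers (Rossi, McCulloch, and Allenby, 1996). Bumbaca, Misra, and Rossi (2017), hereafter BMR, turn this observation into an algorithm for very large panels. They estimate the posterior predictive distribution of the unit-level parameters on separate shards of the data, average the estimates, and use the average as the prior for every unit.

The algorithm accepts arbitrarily flexible models of heterogeneity. Its supporting theory, however, rests on a Bernstein–von Mises approximation for a finite-dimensional common parameter. This leaves open how large a shard must be when the form of heterogeneity is unknown.

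There are two reasons to expect a discouraging answer. First, recovering a heterogeneity distribution from logit choices is a deconvolution problem with very smooth noise, and such problems typically have logarithmic rates (Fan, 1991). Second, a prediction made after $T$ choices involves the joint distribution of $T+1$ choices, which no unit in the data displays. Without covariates, that distribution is not even identified (Robbins, 1956).

We show that sufficient covariate variation overcomes both difficulties in the logit model. Let there be $D$ random coefficients, and let covariates be i.i.d. and independent of them. Suppose either that prices vary widely and heterogeneity has exponential tails, or that bounded covariates vary around zero and heterogeneity is bounded. Section 3.2 gives the exact conditions. There are three findings.

1. **Panel extension.** Let $T\ge D+2$. If two heterogeneity distributions give distributions of $T$ choices within $\varepsilon$ of each other, they give distributions of any fixed number of choices within $\varepsilon^{1-o(1)}$, uniformly over the covariates. With widely varying prices the loss is only a power of $\log(1/\varepsilon)$.
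2. **Near-parametric inference.** For the same $T$, the BMR algorithm with a Dirichlet process prior and shards of $n$ units has error $n^{-1/2+o(1)}$ for unit-level predictive probabilities and posterior moments. The benchmark may be the full-data posterior or an oracle that knows the heterogeneity distribution. No method that sees only $n$ units can approach the oracle faster than $n^{-1/2}$ in the worst case.
3. **Limits.** For binary choice with widely varying prices, $T\ge D$ suffices, and for some attribute sets it is necessary. With a random intercept, a random price coefficient, and bounded prices, every method is polynomially slower, whatever $T$ is. The same is true with normal errors, even when prices vary widely.

Section 2 reviews earlier work. Section 3 presents the model and the positive results, and Section 4 gives the lower bounds. Section 5 applies the results to targeted offers, and Section 6 concludes. Formal claims and proofs are in the Appendix.

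## 2 Related Literature

Scott et al. (2016) and Neiswanger, Wang, and Xing (2014) combine shard posteriors for a common parameter. BMR instead average posterior predictive distributions, which avoids matching mixture components across shards. We use their algorithm unchanged and supply a nonparametric theory for it.

In nonparametric empirical Bayes estimation, a decision rule can be much easier to learn than the prior. Jiang and Zhang (2009) obtain nearly parametric regret for normal means under light-tailed priors, and Song, Lee, and Ng (2026) study panel models with heterogeneous coefficients. The normal means theory relies on Tweedie's formula, which expresses the posterior mean through the density of the observed data. Our extension inequality plays that role for the logit model.

De Blasi, James, and Lau (2010) prove posterior consistency for the choice probabilities of a nonparametric mixed logit model. That result concerns the distribution of the observations, rather than extrapolation to a longer sequence. Fox et al. (2012) identify the mixing distribution by differentiating choice probabilities at zero, and we use a quantitative version of their device in one step. Escanciano (2020) shows that distribution functions and quantiles of the coefficients are not regularly estimable. Reading a choice probability as the distribution function of a latent reservation price is the special regressor idea (Lewbel, 2000). Here the coefficient of that regressor is itself random.

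The fixed effects literature allows unit-level parameters to depend on the covariates, which we exclude. In that setting, Davezies, D'Haultfœuille, and Laage (2021) trace the partial identification of average effects to one missing moment of order $T+1$. Beyhum et al. (2026) construct estimators whose bias vanishes exponentially as $T$ grows. Our results hold at fixed $T$. Chamberlain (2010) shows that the logit is special for estimating a common slope, whereas all slopes are heterogeneous here.

The analysis of a single shard uses standard tools: moment matching as in Ghosal and van der Vaart (2001), and the square-root argument of Walker (2004). The new ingredient is the extension inequality. To our knowledge, neither this inequality nor a near-parametric rate for unit-level prediction has been established for a logit model with several nonparametrically distributed coefficients.

## 3 The Main Results

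### 3.1 The Model

There are alternatives $j=0,\dots,J$. The covariates on one occasion are $z=(z_1,\dots,z_J)$, with $z_j\in\mathbb R^D$ and $z_0=0$. For units $i=1,\dots,N$ and occasions $t=1,\dots,T$,

$$y_{it}\sim p(\cdot\,|z_{it},\beta_i),\qquad p(j|z,\beta)=\frac{e^{z_j\cdot\beta}}{\sum_{k=0}^J e^{z_k\cdot\beta}},\tag{3.1}$$

$$\beta_i\sim G,\qquad z_{it}\sim Q.\tag{3.2}$$

All draws in (3.2) are independent, and the choices are independent given them. The parameter space is $\mathcal B$ and the covariate space is $\mathcal Z$.

A *history* of length $H$ is a sequence $h=(y_t,z_t)_{t\le H}$ with covariates in $\mathcal Z$. Let $\mathcal H_H$ be the set of such histories, and let $L_h(\beta)=\prod_t p(y_t|z_t,\beta)$. The empty history has $L_h=1$. Unit $i$ has history $h_i\in\mathcal H_T$. Put $f_G(h)=\int L_h\,dG$. For a signed measure $\mu$, put

$$\|\mu\|_T=\int\sum_{y_1,\dots,y_T}\Big|\int L_h\,d\mu\Big|\;Q(dz_1)\cdots Q(dz_T).$$

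Thus $\|G-G'\|_T$ is the $L^1$ distance between the distributions of one unit's data.

### 3.2 Two Designs

**Design P (wide price variation).** Here $D=d+1$ with $d\ge1$, $\beta=(a,b)\in\mathcal B=\mathbb R^d\times(0,\infty)$, and

$$z_j\cdot\beta=x_j\cdot a-bp_j.$$

The attributes $x=(x_1,\dots,x_J)$ lie in a set $\mathcal X$ that is a finite union of compact convex sets, and the vectors $x_j$ that occur span $\mathbb R^d$. The convex sets may have any dimension, so intercepts and dummy variables are allowed. The relative prices, or log prices, $p$ range over $\mathbb R^J$.

Let $U$ be the sum of the uniform distributions on the convex sets. For some positive $c_0,m_0$ we require

$$Q(dx,dp)\ge c_0(1+|p|)^{-m_0}\,U(dx)\,dp.$$

Let $\mathcal B_r=[-r,r]^d\times[1/r,r]$. For fixed $M,\tau>0$, the class $\mathcal G$ consists of all $G$ with $G(\mathcal B_r^c)\le Me^{-\tau r}$ for $r\ge1$. That is, $a$, $b$, and $1/b$ have exponential tails.

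**Design C (centered covariates).** Here $\mathcal Z\subset\mathbb R^{JD}$ is compact and convex with the origin in its interior, and $Q$ has a density bounded away from zero on $\mathcal Z$. The set $\mathcal B$ is a compact box with nonempty interior, and $\mathcal G$ consists of all distributions on it. We put $\mathcal B_r=\mathcal B$ for every $r$. This design excludes intercepts.

Neither design restricts the smoothness of $G$, its number of components, or the dependence among coefficients. The positive results require one of the following:

$$\begin{aligned}
&T\ge D+2 &&\text{in either design};\\
&T\ge D &&\text{in Design P with }J=1;\\
&T\ge 3 &&\text{in Design P with }J=1\text{ and }\mathcal X\text{ convex}.
\end{aligned}\tag{3.3}$$

Constants $c,C$ may change from line to line. They may depend on the design, the class $\mathcal G$, the prior, $T$, and the fixed horizons, polynomials, and exponents in a statement. They never depend on $G$, on sample sizes, or on the number of shards.

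### 3.3 Panel Extension

Assume (3.3), and fix a length $H$ and a polynomial $\psi$. We show (Appendix: Theorems 1 and 2) that if $G$ and $G'$ are supported on $\mathcal B_r$ and $\|G-G'\|_T\le\varepsilon\le1/2$, then

$$\sup_{h\in\mathcal H_H}\Big|\int\psi L_h\,d(G-G')\Big|\le
\begin{cases}
C\,(r+\log(1/\varepsilon))^C\,\varepsilon&\text{in Design P},\\
C_\eta\,\varepsilon^{1-\eta}\ \text{ for every }\eta\in(0,1)&\text{in Design C}.
\end{cases}\tag{3.4}$$

Exponential tails are handled by truncating at $r$ of order $\log(1/\varepsilon)$. The required $T$ does not depend on $H$ or $\psi$.

In Design P, the data reveal the Fourier transform of the reservation prices on $T$ occasions. For Gumbel errors, the transform for one occasion is a slowly varying factor times the exponential of a function that is homogeneous of degree one in the frequency. The exponent for $H$ occasions is therefore a point in a finite-dimensional cone. Carathéodory's argument reproduces it with a few occasions at rescaled frequencies, and with no greater attenuation. At most two more occasions supply the slowly varying factor. For normal errors the exponent is quadratic, so merging occasions increases attenuation.

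In Design C, the denominators of $D+1$ generic logit probabilities have no common complex zero. A long product of logit probabilities then splits into products of at most $D$ of them, with entire functions as coefficients. Two more occasions supply these coefficients.

### 3.4 The Two-Stage Algorithm

Give the heterogeneity distribution a Dirichlet process prior $\Pi$ with fixed concentration parameter and base distribution $G_0$. Assume that for $r\ge1$ we have $G_0(\mathcal B_r^c)\le Ce^{-cr}$, and that $G_0$ has a density of at least $\exp(-Cr^C)$ on $\mathcal B_r$.

Stage one forms $S$ disjoint shards $Y_1,\dots,Y_S$ of $n\ge3$ units each, chosen independently of the data. We allow $Sn<N$, which corresponds to subsampling. The averaged posterior predictive distribution is

$$\ddot G=\frac1S\sum_s\int F\,\Pi(dF|Y_s).\tag{3.5}$$

Stage two draws $\beta_i$ from the distribution proportional to $L_{h_i}\,d\ddot G$. The exact posterior of $\beta_i$ has the same form, with $\ddot G$ replaced by $\bar G_{-i}$, the posterior predictive distribution given all other units. We study these target distributions and do not analyze Monte Carlo error.

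Write $\mathbb E_F[\,\cdot\,|h]$ for expectation under the distribution proportional to $L_h\,dF$. For a fixed horizon $k\ge0$ and polynomial $\psi$, define

$$e(F,F'|h)=\min\Big\{1,\ \sup_{h'\in\mathcal H_k}\big|\mathbb E_F[\psi L_{h'}|h]-\mathbb E_{F'}[\psi L_{h'}|h]\big|\Big\}.\tag{3.6}$$

With $\psi=1$, this is the largest error in predicting the unit's next $k$ choices, over all offers. With $k=0$, it is the error in a posterior moment, capped at one.

Under (3.3), for every $G\in\mathcal G$ and every unit $i$ (Appendix: Theorem 4),

$$\mathbb E\,e(\ddot G,G|h_i)+\mathbb E\,e(\ddot G,\bar G_{-i}|h_i)\le\delta_n:=
\begin{cases}
Cn^{-1/2}(\log n)^C&\text{in Design P},\\
C_\eta\, n^{-1/2+\eta}&\text{in Design C},
\end{cases}\tag{3.7}$$

where $\eta\in(0,1/2)$ is arbitrary. The bound includes units whose data enter both stages.

### 3.5 Number of Shards and Subsampling

In Design P, (3.7) shows that a panel divided into $S$ equal shards meets an error tolerance $\varepsilon\le1/2$ whenever

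$$S\le \frac{cN\varepsilon^2}{\log^C(1/\varepsilon)}.\tag{3.8}$$

In Design C it suffices that $S\le c_\eta N\varepsilon^{2+\eta}$. These conditions have essentially the same dependence on $N$ and $\varepsilon$ as the rule that BMR propose for parametric heterogeneity. They also justify stage one subsampling, since one shard of $\varepsilon^{-2-o(1)}$ units suffices however large the panel is.

## 4 Lower Bounds

Let $\mathcal R_N$ be the minimax error for predicting the next choice of unit 1:

$$\mathcal R_N=\inf_{\hat p}\ \sup_{G\in\mathcal G}\ \mathbb E\sup_{j,\ z\in\mathcal Z}\big|\hat p(j|z)-\mathbb E_G[p(j|z,\beta)\,|h_1]\big|.\tag{4.1}$$

The predictor $\hat p$ may use all $N$ histories. The following bounds are proved in the Appendix (Theorem 5).

### 4.1 Number of Units and Length of the Panel

In both designs $\mathcal R_N\ge cN^{-1/2}$. Together with (3.7), this gives $\mathcal R_N=N^{-1/2+o(1)}$ under (3.3).

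In Design P with $J=1$, let $\mathcal X$ consist of the $d$ coordinate vectors, so that each occasion offers one of $d$ products. If $1\le T\le D-1$, then $\mathcal R_N\ge c$ for every $N$. The $D$th observation therefore changes the minimax error from a constant to a nearly parametric rate.

### 4.2 Range of Prices

Consider a binary logit with a random intercept and a random price coefficient, and let prices be uniform on $[-\bar p,\bar p]$. For every $T$,

$$\mathcal R_N\ge cN^{-\gamma}\quad\text{with }\gamma=\gamma(\bar p)<1/2.\tag{4.2}$$

The exponent does not depend on $T$, and it tends to zero with $\bar p$. No fixed panel length can therefore replace price variation. The distributions used in the proof have all price coefficients in $[1,2]$.

The range that is needed grows slowly. The bound on the first term of (3.7) uses the lower bound on the price density only for $|p|\le C(\log n)^C$.

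### 4.3 Normal Errors

Take Design P with $J=d=1$ and $\mathcal X=\{1\}$, and replace the logit probability by the probit probability $\Phi(a-bp)$. For every $T$ and $\eta>0$,

$$\mathcal R_N\ge c_\eta\,N^{-\frac{T}{2(T+1)}-\eta}.\tag{4.3}$$

Logit and probit models thus differ in how many units they need for unit-level prediction.

## 5 Application: Targeted Offers

Suppose a firm will make $k$ further offers to a customer, with a margin in $[-1,1]$ on each occasion. A policy selects each offer using her past choices, including her responses to earlier offers in the campaign.

The expected profit of a deterministic policy is a sum over $(J+1)^k$ choice sequences. Each term is a total margin, at most $k$ in absolute value, times a probability $\mathbb E_G[L_{h'}|h_i]$. Replacing $G$ by $\ddot G$ changes the value of every policy by at most $k(J+1)^k e(\ddot G,G|h_i)$, with $\psi=1$.

Under the assumptions of (3.7), the policy that is best under $\ddot G$ therefore loses at most

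$$2k(J+1)^k\,\delta_n$$

in expected profit, relative to a firm that knows $G$. The bound does not depend on how many offers or policies are compared.

## 6 Conclusions

Under either design, $D+2$ logit choices per unit suffice to learn unit-level predictions and posterior moments at a nearly parametric rate, without a parametric model of heterogeneity. This justifies averaging posterior predictive distributions across any number of shards. The lower bounds show that panel length, covariate variation, and the error distribution each matter.

We do not claim that $G$, or a unit's entire posterior density, is recovered at this rate. The powers of the logarithm depend on the dimensions and have not been optimized, and the constants in Design C are not explicit. The exact threshold for $T$ with three or more alternatives and the exact exponent for bounded prices remain open.

## 8 Appendix: Theorems

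We write $|\mu|$ for the total variation norm of a measure. We use two facts about a polynomial $P$ of degree at most $k$, $k\ge1$, on a compact convex set $K$ of dimension $m$.

**(F1)** Shrink $K$ by the factor $1/(4k^2)$ toward a maximizer of $|P|$. On the resulting set, $|P|\ge\frac12\sup_K|P|$. This follows from Markov's inequality $\sup_{[0,1]}|P'|\le2k^2\sup_{[0,1]}|P|$, applied along segments. In particular, $\sup_K|P|$ is at most $2(4k^2)^m$ times the average of $|P|$ over $K$.

**(F2)** If $P$ is real and a measurable set $E\subset K$ has relative volume at least $1-\theta^{2m}$, with $0<\theta<1$, then $\sup_K|P|\le\big(\frac{1+\theta}{1-\theta}\big)^k\sup_E|P|$ (Brudnyi and Ganzburg, 1973).

### Theorem 1. *Panel Extension with Wide Price Variation*

**Claim.** Assume Design P and (3.3). Fix $H$ and a polynomial $\psi$. Let $r\ge1$ and $\varepsilon>0$, and let $\mu$ be a signed measure on $\mathcal B_r$ with $|\mu|\le2$ and $\|\mu\|_T\le\varepsilon$. Then

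$$\sup_{h\in\mathcal H_H}\Big|\int\psi L_h\,d\mu\Big|\le C\big(r+\log(2+1/\varepsilon)\big)^C\varepsilon.$$

**Proof.** Write $\ell$ for any quantity of the form $C(r+\log(2+1/\varepsilon))^C$, not necessarily the same at each occurrence. Since $|\psi|\le\ell$ on $\mathcal B_r$, we may assume $\varepsilon\le1/2$. Put $v=a/b$ and $\lambda=1/b$, so that $|v|\le\ell$ and $\lambda\in[1/r,r]$.

**1. Reservation prices.** On each occasion draw independent standard Gumbel variables $\zeta_0,\dots,\zeta_J$, and set

$$V_j=x_j\cdot v+\lambda(\zeta_j-\zeta_0).$$

The logit choice maximizes $V_j-p_j$, where $V_0=p_0=0$. In particular, the choice is $0$ when $V\le p$ coordinatewise.

For $\omega\in\mathbb R^J$, put $\omega_0=-\sum_{j\ge1}\omega_j$ and $\xi=\sum_{j\ge1}\omega_jx_j$. Then

$$\chi(x,\omega):=\mathbb E[e^{i\omega\cdot V}|\beta]=e^{i\xi\cdot v}\prod_{j=0}^J\Gamma(1-i\omega_j\lambda).\tag{8.1}$$

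Let $\phi(s)=|\Gamma(1+is)|^2=\pi s/\sinh(\pi s)$, and let $e_1$ be the first coordinate vector. It follows that

$$|\chi(x,\omega)|\le\min\{1,Ce^{-c|\omega|/r}\},\qquad \chi(x,se_1)=e^{isx_1\cdot v}\phi(s\lambda).\tag{8.2}$$

**2. The observed transform.** We show that for all attributes in $\mathcal X$ and all frequencies on $T$ occasions,

$$\Big|\int\prod_{t\le T}\chi(x_t,\omega_t)\,d\mu\Big|\le\ell\varepsilon.\tag{8.3}$$

Call the integral $I(x,\omega)$. By (8.2), only $|\omega|\le\ell$ needs attention.

The function $I(x,\cdot)$ is the Fourier transform of the signed measure $M_x=\int\mathrm{Law}(V|\beta)\,d\mu$ on $\mathbb R^{JT}$. Its distribution function is $F_x(p)=\int L_h\,d\mu$, where $h$ has attributes $x$, prices $p$, and all choices equal to $0$. The variation of $M_x$ outside a cube of radius $\ell$ is at most $\varepsilon$.

Take a smooth product cutoff $0\le\theta\le1$ that equals one on this cube, vanishes outside the cube of radius one larger, and has derivatives of order up to $JT$ bounded by $C$. Then

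$$\int e^{i\omega\cdot V}\theta(V)\,dM_x=(-1)^{JT}\int F_x(p)\,\partial_1\cdots\partial_{JT}\big[e^{i\omega\cdot p}\theta(p)\big]\,dp.\tag{8.4}$$

The lower bound on $Q$ now gives $\int|I(x,\omega)|\,U^{\otimes T}(dx)\le\ell\varepsilon$.

The attributes enter $I$ only through $\exp(i\sum_t\xi_t\cdot v)$, whose argument is linear in $x$ and bounded by $\ell$. By Taylor expansion, $I(\cdot,\omega)$ is within $\varepsilon$ of a polynomial of degree at most $\ell$ on $\mathcal X^T$. Applying (F1) on each convex piece of $\mathcal X^T$ proves (8.3). Setting some frequencies to zero gives (8.3) for fewer occasions.

**3. Factorization.** For $w\notin(-\infty,0]$ let $A(w)=\Gamma(1+w)e^ww^{-w}$, and put $A(0)=1$. Since $\sum_{j=0}^J\omega_j=0$, (8.1) becomes

$$\chi(x,\omega)=e^{i\xi\cdot v-\lambda\kappa(\omega)}A_\omega(\lambda),\tag{8.5}$$

where

$$\kappa(\omega)=\sum_{j=0}^J\Big(\frac\pi2|\omega_j|+i\omega_j\log|\omega_j|\Big),\qquad A_\omega(\lambda)=\prod_{j=0}^JA(-i\omega_j\lambda).$$

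The same zero sum gives $\kappa(s\omega)=s\kappa(\omega)$ for $s\ge0$.

The function $A_\omega$ is holomorphic on $\operatorname{Re}\lambda>0$. On this half-plane define $\rho(\lambda)=|1+\lambda|^2/\operatorname{Re}\lambda$. It dominates each of $1+|\lambda|$, $1+1/|\lambda|$, and $|\lambda|/\operatorname{Re}\lambda$. We claim that

$$c\le|A_\omega(\lambda)|\le C(1+|\omega|)^{J+1}\rho(\lambda)^{2(J+1)}.\tag{8.6}$$

For $\operatorname{Re}w\ge0$, Stirling's formula, continuity, and the absence of zeros give $|A(w)|\asymp(1+|w|)^{1/2}$. For $\operatorname{Im}w>0$, the reflection formula gives

$$A(w)A(-w)=\frac{2\pi iw}{e^{2\pi iw}-1},\qquad \frac{2\pi\operatorname{Im}w}{1+2\pi\operatorname{Im}w}\le|e^{2\pi iw}-1|\le\min\{2,2\pi|w|\}.$$

Together with conjugation, these yield $c\le|A(w)|\le C(1+|w|)\,|w|/|\operatorname{Im}w|$ for all nonreal $w$. Substituting $w=-i\omega_j\lambda$ proves (8.6).

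**4. Multipliers in $\lambda$.** Let $\nu$ be a complex measure on $[1/r,r]$ with $|\nu|\le2$, and let $u\ge0$. Suppose that

$$\Big|\int\phi((u+s)\lambda)\,\phi(s\lambda)\,d\nu\Big|\le\ell\varepsilon\quad\text{for all }s>0.\tag{8.7}$$

We show, uniformly in $u$, that if $R$ is holomorphic on $\operatorname{Re}\lambda>0$ and $|R|\le\ell\rho^q$ for a fixed $q\ge0$, then

$$\Big|\int R(\lambda)e^{-\pi u\lambda}\,d\nu\Big|\le\ell\varepsilon.\tag{8.8}$$

Put $\Lambda(s)=\int\lambda^2e^{-\pi(u+2s)\lambda}\,d\nu$. The expansion $\phi(s)=2\pi s\sum_{m\ge0}e^{-(2m+1)\pi s}$ shows that the integral in (8.7) equals

$$4\pi^2s(u+s)\sum_{m,m'\ge0}\Lambda\big(s+m(u+s)+m's\big).$$

Let $\Lambda^*=\sup_{s>0}s^4|\Lambda(s)|$. Since $|\Lambda(s)|\le2r^2e^{-2\pi s/r}$, this supremum is finite, and $s^4|\Lambda(s)|\le\varepsilon$ for $s>\ell$. For $s\le\ell$, isolate the term $m=m'=0$. Every other argument is at least $(1+m+m')s$, so

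$$s^4|\Lambda(s)|\le\ell\varepsilon+\Lambda^*\sum_{k\ge2}k\cdot k^{-4}\le\ell\varepsilon+\Lambda^*/4.$$

Hence $\Lambda^*\le\ell\varepsilon$.

On $[0,1]$, the function $\Lambda$ is within $\varepsilon$ of a Taylor polynomial of degree $k\le\ell$. The shrunken interval in (F1) contains a point $s\ge1/(4k^2)$, where $|\Lambda(s)|\le\ell\varepsilon$. Thus $\sup_{[0,1]}|\Lambda|\le\ell\varepsilon$, and so $\int_0^\infty|\Lambda(s)|\,ds\le\ell\varepsilon$.

Set $w=(\lambda-1)/(\lambda+1)$. The Laguerre polynomials $\mathcal L_k$ satisfy $|e^{-t}\mathcal L_k(2t)|\le1$ for $t\ge0$ (Szegő, 1975), and

$$\int_0^\infty e^{-\lambda t}e^{-t}\mathcal L_k(2t)\,dt=\frac{w^k}{\lambda+1}.$$

Taking $t=2\pi s$ gives, for every $k\ge0$,

$$\Big|\int\frac{\lambda^2w^k}{\lambda+1}e^{-\pi u\lambda}\,d\nu\Big|\le2\pi\int_0^\infty|\Lambda(s)|\,ds\le\ell\varepsilon.\tag{8.9}$$

Expand $R(\lambda)(\lambda+1)/\lambda^2=\sum_kR_kw^k$ in the unit disc. Since $\rho=4/(1-|w|^2)$, Cauchy's estimate gives $|R_k|\le\ell(k+1)^{q+2}$. On $[1/r,r]$ we have $|w|\le(r-1)/(r+1)$, so the terms with $k>\ell$ contribute at most $\varepsilon$ to (8.8). Bounding the remaining terms by (8.9) proves (8.8).

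**5. Merging occasions.** We show that for fixed integers $H',q\ge0$, and all attributes and frequencies,

$$\Big|\int\lambda^{-q}\prod_{t\le H'}\chi(x_t,\omega_t)\,d\mu\Big|\le\ell\varepsilon.\tag{8.10}$$

Again we may assume $|\omega|\le\ell$. Write $\kappa_t=\kappa(\omega_t)$, and consider the linear program

$$\min_{s_t\ge0}\ \sum_ts_t\operatorname{Re}\kappa_t\quad\text{subject to}\quad\sum_ts_t\xi_t=\sum_t\xi_t,\qquad\sum_ts_t\operatorname{Im}\kappa_t=\sum_t\operatorname{Im}\kappa_t.$$

The point $s_t\equiv1$ is feasible, and the objective is nonnegative. There are $d+1$ equality constraints, so some optimal solution has a support $\mathcal T$ of size at most $d+1$. For this solution, $\Delta=\sum_t(1-s_t)\operatorname{Re}\kappa_t\ge0$. By (8.5) and homogeneity, the integrand in (8.10) equals

$$R(\lambda)\prod_{t\in\mathcal T}\chi(x_t,s_t\omega_t),\qquad R(\lambda)=\lambda^{-q}e^{-\Delta\lambda}\,\frac{\prod_{t\le H'}A_{\omega_t}(\lambda)}{\prod_{t\in\mathcal T}A_{s_t\omega_t}(\lambda)}.\tag{8.11}$$

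By (8.6), $R$ is holomorphic on the half-plane and $|R|\le\ell\rho^C$.

*Case $T\ge d+3$.* Let $\nu$ be the image, under $\beta\mapsto\lambda$, of $\prod_{t\in\mathcal T}\chi(x_t,s_t\omega_t)\,d\mu$. Add two occasions with equal attributes and frequencies $se_1$ and $-se_1$. By (8.2) they contribute the factor $\phi(s\lambda)^2$. At most $d+3$ occasions are used, so (8.3) gives (8.7) with $u=0$. Then (8.8) gives (8.10).

*Case $J=1$ and $T\ge d+1$.* Now $\kappa(\omega)=\pi|\omega|$ is real. The last constraint is vacuous, so we may take $|\mathcal T|\le d$. Select one occasion from $\mathcal T$, with attribute $x^\circ$ and rescaled frequency $\pm u$, $u\ge0$. If $\mathcal T$ is empty, use any attribute and $u=0$.

The factor of this occasion in (8.11) is $e^{\pm iux^\circ\cdot v}e^{-\pi u\lambda}A_{\pm u}(\lambda)$. Absorb $A_{\pm u}$ into $R$, where it cancels a factor of the denominator. Let $\nu$ be the image of $\mu$ weighted by $e^{\pm iux^\circ\cdot v}$ and by the factors $\chi$ of the other occasions in $\mathcal T$. Two occasions with attribute $x^\circ$ and frequencies $\pm(u+s)$ and $\mp s$ contribute

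$$e^{\pm iux^\circ\cdot v}\,\phi((u+s)\lambda)\,\phi(s\lambda).$$

So (8.3), with at most $d+1$ occasions, gives (8.7). Again (8.8) gives (8.10).

*Case $J=1$, $\mathcal X$ convex, and $T\ge3$.* In place of the linear program, merge all occasions with positive frequency into one. Its frequency is their sum, and its attribute is their frequency-weighted mean. Do the same for negative frequencies. This preserves $\sum_t\xi_t$ and $\sum_t\kappa_t$, so (8.11) holds for the merged occasions, with $\Delta=0$. There are at most two of them, and the preceding argument uses at most three.

**6. Inversion.** Let $M=\int\lambda^{-q}\,\mathrm{Law}(V|\beta)\,d\mu$ for the reservation prices on $H'$ occasions. By (8.2) and (8.10), its Fourier transform is bounded by $\ell\min\{\varepsilon,e^{-c|\omega|/r}\}$. Its density is therefore bounded by $\ell\varepsilon$. Split an integral at a cube of radius $\ell$ and use the exponential tails of the Gumbel variables. For any fixed monomial $P$ and every Borel set $E$, this gives

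$$\Big|\int_EP\,dM\Big|\le\ell\varepsilon.\tag{8.12}$$

Each monomial in $(a,b)$ is $\lambda^{-q}$ times a monomial in $v$. Because the attribute vectors span $\mathbb R^d$, the latter is a fixed linear combination of products of terms $x_j\cdot v$. Since $\mathbb E[V_j|\beta]=x_j\cdot v$, each product is the conditional mean of a product of reservation prices from separate additional occasions.

Finally, $L_h(\beta)$ is the conditional probability of a Borel event for the reservation prices on the first $H$ occasions. Thus $\int\psi L_h\,d\mu$ is a fixed linear combination of integrals of the form (8.12). □

### Theorem 2. *Panel Extension with Centered Covariates*

**Claim.** Assume Design C and $T\ge D+2$. Fix $H$, a polynomial $\psi$, and $\eta\in(0,1)$. If $\varepsilon>0$ and $\mu$ is a signed measure on $\mathcal B$ with $|\mu|\le2$ and $\|\mu\|_T\le\varepsilon$, then

$$\sup_{h\in\mathcal H_H}\Big|\int\psi L_h\,d\mu\Big|\le C_\eta\,\varepsilon^{1-\eta}.$$

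**Proof.** We may assume $\varepsilon\le1/2$. Call a function $g$ on $\mathcal B$ *stable* if, for every $\eta\in(0,1)$, there is a constant $C_{g,\eta}$ with $|\int g\,d\mu|\le C_{g,\eta}\,\varepsilon^{1-\eta}$ for all admissible pairs $(\mu,\varepsilon)$. Stable functions form a linear space.

**1. Approximation in the covariates.** A logit probability is holomorphic and bounded when all utilities have imaginary parts in $(-\pi/4,\pi/4)$. Since $\mathcal B$ is bounded, $\int\psi L_h\,d\mu$ is a bounded holomorphic function of the covariates on a fixed strip around real space. By Chebyshev expansion on a cube containing $\mathcal Z^H$, it is within $\varepsilon$ of a polynomial of degree at most $C\log(1/\varepsilon)$.

Apply this with $\psi=1$ and use (F1). For every history of length at most $T$,

$$\Big|\int L_h\,d\mu\Big|\le C\varepsilon\log^C(1/\varepsilon).\tag{8.13}$$

**2. Entire multipliers.** We show that $gL_h$ is stable whenever $g$ is entire and $h$ has length at most $D$.

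Let $f(t)=e^t/(J+e^t)=\sum_mf_mt^m$. For $|u|_1\le1$, an occasion with $z_1=su$ and all other $z_j=0$ has $p(1|z,\beta)=f(su\cdot\beta)$. Consider

$$F(s,s')=\int f(su\cdot\beta)\,f(s'u\cdot\beta)\,L_h\,d\mu.$$

This function is holomorphic and bounded on a fixed small bidisc, and it satisfies the bound (8.13) at the real points.

By the two-constants theorem, a function bounded by $C$ on a disc and by $\delta\le1$ on its real diameter is bounded by $C\delta^{1-\eta}$ on a smaller concentric disc that depends only on $\eta$. Apply this in each variable and then use Cauchy's estimate. After renaming $\eta$,

$$\Big|f_kf_{k'}\int(u\cdot\beta)^{k+k'}L_h\,d\mu\Big|\le C_\eta^{\,k+k'+1}\varepsilon^{1-\eta}.\tag{8.14}$$

We have $f_0,f_1>0$, and we claim that $\max\{|f_{m-1}|,|f_m|\}\ge c^{m+1}$ for $m\ge1$. The poles of $f$ nearest the origin are $t_0=\log J+i\pi$ and its conjugate, each with residue one. Hence

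$$f_m=-2\operatorname{Re}\,t_0^{-m-1}+o(|t_0|^{-m}).$$

Since $t_0$ is not real, the claim follows for large $m$.

For the remaining $m$, write $f^{(m)}=P_m(f)$, where $P_0(y)=y$ and $P_m(y)=y(1-y)P_{m-1}'(y)$. By Rolle's theorem and induction, all zeros of $P_m$ are simple and lie in $[0,1]$. So $P_{m-1}$ and $P_m$ have no common zero in $(0,1)$, and $f_{m-1},f_m$ are not both zero. This proves the claim.

Taking $(k,k')=(0,m)$ or $(1,m-1)$ in (8.14) now bounds $|\int(u\cdot\beta)^mL_h\,d\mu|$ by $C_\eta^{m+1}\varepsilon^{1-\eta}$. By polarization, a monomial of degree $m$ is a combination of such powers, with absolute coefficients summing to at most $m^m/m!\le e^m$. Monomials therefore obey a bound of the same form. Summing the Taylor series of $g$ shows that $gL_h$ is stable.

**3. Generic denominators.** Let $\Sigma_z(\beta)=\sum_{j=0}^Je^{z_j\cdot\beta}$. We show that, for almost all real covariates on $D+1$ occasions, their denominators have no common zero in $\mathbb C^D$.

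Suppose the common zero set of the first $t$ denominators has dimension at most $D-t$, as is true for $t=0$. Choose a point $\beta$ in each of its countably many irreducible components. For each chosen point, $z\mapsto\Sigma_z(\beta)$ is analytic in the real variable $z$ and equals $J+1$ at the origin. It therefore vanishes only on a null set.

For $z$ outside the union of these null sets, $\Sigma_z$ vanishes identically on no component, and the dimension drops. After $D+1$ steps the zero set is empty. The exceptional set of covariate tuples is $\sigma$-compact, hence measurable, and Fubini's theorem shows that it is null.

**4. Splitting the product.** By Cartan's Theorem B, finitely many entire functions $\Sigma_t$ with no common zero satisfy $\sum_tg_t\Sigma_t=1$ for some entire functions $g_t$ (Hörmander, 1990, Chapter VII). For almost every covariate sequence of length $H$, this applies to every set of $D+1$ occasions.

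Multiplying a fraction by such an identity removes one denominator from each resulting term. Repeating the operation gives

$$\psi L_h=\sum_{\mathcal T\subset\{1,\dots,H\},\ |\mathcal T|\le D}g_{\mathcal T}\prod_{t\in\mathcal T}\frac1{\Sigma_{z_t}},$$

with entire $g_{\mathcal T}$. Since $1/\Sigma_z=p(0|z,\cdot)$, Step 2 shows that $\psi L_h$ is stable for almost every covariate sequence.

**5. Uniformity.** Fix $\eta$ and one of the finitely many choice sequences. Let $E_K$ be the set of covariate sequences in $\mathcal Z^H$ for which $|\int\psi L_h\,d\mu|\le K\varepsilon^{1-\eta}$ holds for all admissible $(\mu,\varepsilon)$. These sets are closed. By Step 4 they increase to a set of full measure as $K\to\infty$.

The polynomial in Step 1 has degree at most $C\log(1/\varepsilon)$. Choose $\theta$, independently of $\varepsilon$, so that the factor in (F2) is at most $\varepsilon^{-\eta}$. Then choose $K$ so that $E_K$ has the volume required in (F2). The resulting bound is $C_\eta\varepsilon^{1-2\eta}$ on all of $\mathcal Z^H$. Since $\eta$ is arbitrary, the claim follows. □

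### Theorem 3. *Accuracy of Stage One*

**Claim.** Assume either design and the prior of Section 3.4, and fix $q\ge0$. There are numbers $r_n\le C(\log n)^C$ and $n^{-1/2}\le u_n\le Cn^{-1/2}(\log n)^C$ with the following property. Define

$$t_n(F)=\int_{\mathcal B_{r_n}^c}(1+|\beta|)^q\,dF,\qquad W(F)=\|F-G\|_T+t_n(F)+t_n(G)+\frac1n.$$

For every $G\in\mathcal G$ and every $S$, we have $t_n(G)\le1/n$ and $\Pr\{W(\ddot G)>5u_n\}\le C/n$.

**Proof.**

**1. Finite-dimensional approximation.** We first show that every $p(j|z,\cdot)$ is holomorphic and bounded by 3 on the complex polydisc of radius $c/r^2$ around any $\beta^\circ\in\mathcal B_r$. Put $\pi_j=p(j|z,\beta^\circ)$, and let $s_j$ be the change in utility $j$ caused by a perturbation in the polydisc. The perturbed probability is $\pi_je^{s_j}/\sum_k\pi_ke^{s_k}$. It therefore suffices to show

$$\sum_k\pi_k|s_k|e^{|s_k|}\le\tfrac12.$$

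In Design C this holds for small $c$, because the covariates are bounded. In Design P, subtract the smallest price from all $J+1$ prices, which leaves the probabilities unchanged. Then $\pi_k\le\exp(C_1r-p_k/r)$ and $|s_k|\le Cc(1+p_k)/r^2$. If $p_k\le2C_1r^2$, then $|s_k|\le Cc$. Otherwise $\pi_k\le e^{-p_k/(2r)}$. In both cases the $k$th term is at most $Cc$ when $c$ is small.

It follows that each $L_h$, $h\in\mathcal H_T$, is $Cr^2$-Lipschitz on $\mathcal B_r$. Now cut $\mathcal B_r$ into at most $Cr^{3D}$ boxes, each within half of the above radius from its center, and use Taylor expansions. This gives a space $\mathcal P$ of piecewise polynomials, of dimension

$$K\le C(r+\log(1/\delta))^C,$$

that approximates every $L_h$ to within $\delta$ on $\mathcal B_r$.

**2. Prior mass.** For small $\delta$, take $r=C\log(1/\delta)$ so that $G(\mathcal B_r^c)\le\delta$. By Carathéodory's theorem, some distribution $G'$ on $\mathcal B_r$ with at most $K+1$ atoms has the same integrals over $\mathcal P$ as $G$ conditioned on $\mathcal B_r$.

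Cut $\mathcal B_r$ into boxes with sides of order $\delta/r^2$. Let $B_1,\dots,B_m$ be the boxes charged by $G'$, and let $B_0$ be the rest of $\mathcal B$. Each of these sets has $G_0$-mass at least $\exp(-C\log^C(1/\delta))$. If $\sum_l|F(B_l)-G'(B_l)|\le4\delta$, then $\sup_h|f_F(h)-f_G(h)|\le C\delta$.

Under $\Pi$, the masses $F(B_l)$ are normalized independent gamma variables with shapes proportional to $G_0(B_l)$. Put $s=\delta/(m+1)$. The preceding event occurs if each gamma variable lies in $[G'(B_l)+s,\,G'(B_l)+2s]$. By the form of the gamma density, each does so with probability at least $cG_0(B_l)s^C$. Rescaling $\delta$, we obtain

$$\Pi\Big\{F:\sup_{h\in\mathcal H_T}|f_F(h)-f_G(h)|\le\delta\Big\}\ge2\pi(\delta),\qquad\pi(\delta):=\exp\big(-C_2\log^{C_2}(1/\delta)\big).\tag{8.15}$$

**3. The denominator and the tails.** Consider one shard, with posterior predictive distribution $\bar G$. Let

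$$Z=\int\prod_{i\le n}\frac{f_F(h_i)}{f_G(h_i)}\,\Pi(dF).$$

Summing over choice sequences gives

$$\mathbb E[1/f_G(h_i)]=(J+1)^T.\tag{8.16}$$

So, with probability at least $1-Cn^2\delta$, all $f_G(h_i)$ are at least $2n\delta$. In that event, each $F$ in (8.15) has likelihood ratio at least $(1-1/(2n))^n\ge1/2$. Hence

$$\Pr\{Z<\pi(\delta)\}\le Cn^2\delta.\tag{8.17}$$

A likelihood ratio has mean one, so

$$\mathbb E\,\bar G(\mathcal B_r^c)\le Cn^2\delta+G_0(\mathcal B_r^c)/\pi(\delta).$$

Taking $\log(1/\delta)$ to be a small multiple of $r^{1/C_2}$ bounds this by $Cn^2\exp(-cr^{1/C_2})$. Integrating this tail bound, we can choose $r_n\le C(\log n)^C$ such that $\mathbb E\,t_n(\bar G)\le n^{-3}$ and $t_n(G)\le1/n$. The expected posterior mass of $\{F:F(\mathcal B_{r_n}^c)>1/n\}$ is then at most $n^{-2}$.

**4. Contraction.** Apply Step 1 with $r=r_n$ and $\delta=1/n$. Each $F$ defines a point in the unit ball of the dual of $\mathcal P$, where $\mathcal P$ carries the supremum norm. That ball is covered by $(3n)^K$ balls of radius $1/n$. Thus $\{F:F(\mathcal B_{r_n}^c)\le1/n\}$ splits into at most $(3n)^K$ cells of $\|\cdot\|_T$-diameter at most $C/n$.

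Take $u_n\ge C/n$, and consider a cell that contains some $F$ with $\|F-G\|_T>2u_n$. Every mixture of members of the cell is at distance at least $u_n$ from $G$. The Hellinger affinity between the corresponding distributions of a history is at most $(1-u_n^2/4)^{1/2}\le e^{-u_n^2/8}$.

Let $Z_m$ be the integral over the cell of the likelihood ratio of the first $m$ units. Then $Z_m/Z_{m-1}=f_{\tilde F}(h_m)/f_G(h_m)$, where $\tilde F$ is such a mixture and depends only on earlier units. Successive conditioning gives $\mathbb E\sqrt{Z_n}\le e^{-nu_n^2/8}$.

The posterior mass of the cell is $Z_n/Z\le\sqrt{Z_n/Z}$. Using (8.17) with $\delta$ of order $n^{-4}$,

$$\mathbb E\,\Pi\{\|F-G\|_T>2u_n\mid\text{shard}\}\le Cn^{-2}+(3n)^K\pi(\delta)^{-1/2}e^{-nu_n^2/8}.$$

This is at most $Cn^{-2}$ for a suitable $u_n=Cn^{-1/2}(\log n)^C$.

By convexity, $W(\bar G)\le4u_n+X$ for some $X\ge0$ with $\mathbb EX\le Cn^{-2}$. Since $W$ is convex, the same statement holds for the average $\ddot G$. Markov's inequality completes the proof. □

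### Theorem 4. *Unit-Level Accuracy of the Two-Stage Algorithm*

**Claim.** Assume Design P or C, condition (3.3), and the prior of Section 3.4. Fix $k$ and $\psi$ in (3.6). Then (3.7) holds for every $G\in\mathcal G$, all $n\ge3$ and $S\ge1$ with $Sn\le N$, and every unit $i$.

**Proof.** Let $q$ be the degree of $\psi$, and use the notation of Theorem 3. For any $F$ with $W(F)<\infty$, let $\mu$ be the restriction of $F-G$ to $\mathcal B_{r_n}$. Then $\|\mu\|_T\le W(F)$ and $W(F)\ge1/n$.

Apply Theorem 1 or 2 with $\varepsilon=W(F)$, and add the contribution from outside $\mathcal B_{r_n}$. For $h\in\mathcal H_T$ and $h'\in\mathcal H_k$, put $g_F=\int\psi L_{h'}L_h\,dF$. We obtain

$$|g_F-g_G|+|f_F(h)-f_G(h)|\le K_nW(F),$$

where $K_n\ge1$ equals $C(\log n)^C$ in Design P and $C_\eta n^\eta$ in Design C.

Suppose first that $f_G(h)\ge2K_nW(F)$. Then $f_F(h)\ge f_G(h)/2$ and $f_G(h)\ge1/n$. The latter bound and $t_n(G)\le1/n$ give $|g_G|/f_G(h)\le Cr_n^q$. The identity

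$$\frac{g_F}{f_F}-\frac{g_G}{f_G}=\frac1{f_F}\Big[(g_F-g_G)+\frac{g_G}{f_G}(f_G-f_F)\Big]$$

now yields

$$e(F,G|h)\le Cr_n^qK_n\,W(F)/f_G(h).\tag{8.18}$$

If instead $f_G(h)<2K_nW(F)$, then (8.18) holds because $e\le1$.

Inequality (8.18) is deterministic, so it applies even when $\ddot G$ depends on $h_i$. By Theorem 3 and (8.16),

$$\mathbb E\,e(\ddot G,G|h_i)\le C/n+Cr_n^qK_nu_n(J+1)^T.$$

This has the form $\delta_n$, after renaming $\eta$ in Design C.

The joint posterior of $(F,\beta_i)$ is proportional to $L_{h_i}(\beta_i)\,F(d\beta_i)\,\Pi(dF|Y_{-i})$. Integrating out $F$ confirms that the exact unit-level posterior uses the prior $\bar G_{-i}$. The bound just proved applies to $\bar G_{-i}$, regarded as one shard of $N-1\ge n-1$ units. The triangle inequality for $e$ gives the rest of (3.7). □

### Theorem 5. *Lower Bounds*

**Claim.** Fix $T\ge1$. For all sufficiently large $N$:

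1. In Designs P and C, $\mathcal R_N\ge cN^{-1/2}$.
2. In Design P with $J=1$, $\mathcal X=\{e_1,\dots,e_d\}$, and $T\le d$, we have $\mathcal R_N\ge c$.
3. Let $J=d=1$ and $\mathcal X=\{1\}$, with the class $\mathcal G$ of Design P but prices uniform on $[-\bar p,\bar p]$. Then (4.2) holds, with $\gamma$ depending only on $\bar p$ and $\gamma\to0$ as $\bar p\to0$.
4. In the probit model of Section 4.3, (4.3) holds.

Since $\mathcal R_N$ is nonincreasing, the bounds extend to all $N$ with smaller constants.

**Proof.** Suppose $G_\pm\in\mathcal G$ have history probabilities $f_\pm$ that satisfy

$$|f_+-f_-|\le\tfrac14N^{-1/2}(f_++f_-)\quad\text{on }\mathcal H_T.\tag{8.19}$$

Below, integrals over histories sum over choices and use $Q$ for the covariates. By (8.19), $\int(\sqrt{f_+}-\sqrt{f_-})^2\le1/(8N)$. The two distributions of the other $N-1$ histories are therefore within $1/2$ in total variation.

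Let $\mathrm{dist}(h)$ be the supremum distance between the two oracle predictions after history $h$. Adding the two risks and using the triangle inequality gives

$$\mathcal R_N\ge\tfrac14\int\min\{f_+,f_-\}\,\mathrm{dist}(h).\tag{8.20}$$

If $0\le g_\pm\le f_\pm$, then

$$\min\{f_+,f_-\}\,\Big|\frac{g_+}{f_+}-\frac{g_-}{f_-}\Big|\ge|g_+-g_-|-|f_+-f_-|.$$

Averaging over the next covariate and choice, we obtain, for $J=1$,

$$\mathcal R_N\ge\tfrac18\|G_+-G_-\|_{T+1}-\tfrac18N^{-1/2}.\tag{8.21}$$

In parts 2 and 3 we construct a signed measure of total mass zero. To obtain $G_\pm$, multiply its positive and negative parts by a small constant and put the remaining mass at $(a,b)=(0,1)$.

**1.** Take point masses at two parameters a distance $cN^{-1/2}$ apart. In Design P take $b=1$ and both values of $a$ near zero. The covariates that multiply the perturbation are bounded, so (8.19) holds for small $c$. At a suitable fixed offer the predictions differ by at least $c'N^{-1/2}$. Now apply (8.20).

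**2.** Use the coordinates $(v,\lambda)$ of Theorem 1. Let $g(v)=ve^{-v^2/2}$ and

$$m_\lambda(v)=\frac12\int_{-1}^1g(v+i\pi\lambda t)\,dt.$$

This function is real, has Gaussian tails, and integrates to zero. Its Fourier transform is $\hat g(\xi)/\phi(\xi\lambda)$. Let $\mu_\lambda$ give $(v_1,\dots,v_T)$ the signed density $m_\lambda^{\otimes T}$, with the other coordinates of $v$ equal to zero and the scale equal to $\lambda$. Set $\mu=\mu_1-\mu_2$.

If a history of length $T$ omits one of the attributes $e_1,\dots,e_T$, its likelihood integrates to zero under each $\mu_\lambda$. Otherwise it uses each of them once, and the reservation prices have signed density $g^{\otimes T}$ under both measures. Thus $f_+=f_-$.

Now take the attributes $e_1,\dots,e_T,e_1$ and the frequencies $1+s,1,\dots,1,-s$. The transform of the reservation prices under $\mu_\lambda$ is

$$\hat g(1)^T\,\phi((1+s)\lambda)\,\phi(s\lambda)/\phi(\lambda).$$

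For large $s$ this differs between $\lambda=1$ and $\lambda=2$. The two continuous distribution functions therefore differ on an open set of prices, so $\|\mu\|_{T+1}>0$. Now apply (8.21).

**3.** Let $\sigma$ be the logistic function. By a Vandermonde argument, some signed measure $m$ on $T+2$ intercepts in $[0,1]$ annihilates $1,\sigma(a),\dots,\sigma(a)^T$ but not $\sigma(a)^{T+1}$. At $b=0$, this measure is invisible in $T$ choices and visible in $T+1$. We imitate $b=0$ using price coefficients in $[1,2]$.

For every history and real $a$, the function $b\mapsto L_h(a,b)$ is holomorphic and bounded by one on the strip $|\operatorname{Im}b|<\pi/(2\bar p)$. The map $w=\tanh(\bar pb/2)$ sends this strip onto the unit disc, and sends $[1,2]$ onto an interval $[w_-,w_+]\subset(0,1)$.

Choose $k$ nodes $w_l$ in that interval with spacing $(w_+-w_-)/k$. Put

$$B(w)=\prod_l\frac{w-w_l}{1-w_lw},\qquad c_l=-\frac{B(0)}{w_lB'(w_l)}.$$

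If $f$ is holomorphic and bounded by one on the disc, the residue theorem applied to $f(w)/(wB(w))$ gives

$$\Big|f(0)-\sum_lc_lf(w_l)\Big|\le|B(0)|\le w_+^k.$$

Also $|B'(w_l)|\ge((w_+-w_-)/k)^{k-1}(l-1)!\,(k-l)!$. It follows that $\sum_l|c_l|\le A^k$, where $A=2ew_+/(w_+-w_-)$.

Let $\nu_k$ put weight $c_l$ at the value of $b$ corresponding to $w_l$, and use the signed measure $A^{-k}\,m\otimes\nu_k$. For large $k$,

$$\sup_{\mathcal H_T}|f_+-f_-|\le C(w_+/A)^k,\qquad\|G_+-G_-\|_{T+1}\ge cA^{-k}.$$

All utilities are bounded, so $f_\pm\ge c$. Thus (8.19) holds with $k=\log N/(2\log(A/w_+))+O(1)$. Then (8.21) gives (4.2) with

$$\gamma=\frac{\log A}{2\log(A/w_+)}<\frac12.$$

As $\bar p\to0$, we have $A\to4e$ and $w_+\to0$, so $\gamma\to0$.

**4.** Fix $s>1$ and set $b=1$. Give the intercept the distribution

$$G_\pm(da)=(1-w)\,\delta_0(da)+w\,(1\pm\sin\xi a)\,N(0,s^2)(da).$$

Here $w>0$ is small enough that $G_\pm\in\mathcal G$ for all $\xi$. The choices are functions of the prices and of $V_t=a+\zeta_t$, where the $\zeta_t$ are now standard normal.

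If $a\sim N(0,s^2)$, its conditional distribution given $V_1,\dots,V_T$ is normal with variance $1/(T+s^{-2})$. Hence

$$|f_+-f_-|\le(f_++f_-)\exp\Big(-\frac{\xi^2}{2(T+s^{-2})}\Big).$$

Choose $\xi$ so that the exponential equals $N^{-1/2}/4$. Then (8.19) holds.

For $T+1$ occasions, evaluate the transform of $V$ under $G_+-G_-$ with every frequency equal to $\xi/(T+1)$. Its modulus is

$$w\,(1-e^{-2s^2\xi^2})\exp\Big(-\frac{\xi^2}{2(T+1)}\Big)\ge cN^{-\frac{T+s^{-2}}{2(T+1)}}.$$

By the cutoff identity (8.4), with a cube of radius $C\log N$, this modulus is at most

$$C(\log N)^C\,\|G_+-G_-\|_{T+1}+1/N.$$

Since $s>1$, the resulting lower bound on $\|G_+-G_-\|_{T+1}$ dominates $N^{-1/2}$. Substituting in (8.21) and taking $s$ large enough in terms of $\eta$ proves (4.3). □
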